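# Entropy Determines Regret Exponents up to 3/4 in High Frequency Bandit Problems with Convex, Shift-Invariant Reward Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit problems with a fixed number of machines and Poisson arrivals at rate $N$. Each expected reward function lies in a known convex, translation-invariant class with values in $[1/4,3/4]$. For $0<p<2$, we prove that regret $O(N^{(p+1)/(p+2)})$ is attainable if and only if the class has metric entropy $O(\varepsilon^{-p})$. This covers every exponent between $1/2$ and $3/4$, with no logarithmic loss. The threshold is sharp: for every $\gamma\in(3/4,1)$, some such class permits regret $O(N^\gamma)$ with two machines, while its time reversal has a strictly larger regret exponent.

## Contents

1. Introduction
2. Motivating Applications
3. Preliminary Work
4. The Dynamic Model
5. The Direction of Time

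## 1 Introduction

In a bandit problem an agent repeatedly plays one of $M$ machines and sees only the reward of the machine played. The regret is the expected reward given up by not always playing the best one. With fixed reward distributions the problem goes back to Robbins (1952), and Lai and Robbins (1985) found the optimal growth of the regret.

When the distributions change, nothing can be learned unless the changes are restricted. Sadler (2009) singles out the choice of this restriction, the *stability assumption*, as a main difficulty. In his model the expected rewards are functions on a fixed time interval, and the sampling frequency $N$ grows. He bounds the regret of a restarting policy under Hölder continuity and a margin condition, and then seeks improvements by treating allocation as a problem of estimation.

Later work found the minimax regret for one assumption at a time, usually up to logarithms. It is $N^{2/3}$ for bounded variation (Besbes et al., 2014) and for Lipschitz rewards (Krishnamurthy and Gopalan, 2021). It is $N^{(\beta+1)/(2\beta+1)}$ for Hölder smoothness $\beta$ (Jia et al., 2023; Suk, 2024). Each lower bound rests on a family of hard instances built for the class at hand.

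We ask the converse question: *which stability assumptions permit a given regret?* We allow any convex, translation-invariant class $\mathcal F$ of functions with values in $[1/4,3/4]$. The functions may depend on covariates as well as time, and arrivals are Poisson. There are three main results.

- Sublinear regret is possible exactly when $\mathcal F$ is totally bounded in $L^1$ (Theorem 6).
- For $0<p<2$ and $\gamma=(p+1)/(p+2)$, regret $O(N^\gamma)$ is possible exactly when $\mathcal F$ has entropy $O(\varepsilon^{-p})$, in $L^1$ or equivalently in $L^2$. The same condition governs an agent who sees the past and future rewards of all machines (Theorem 9).
- For every $\gamma\in(3/4,1)$, attainability of regret $O(N^\gamma)$ with two machines can depend on the direction of time (Theorem 11). No criterion that is unchanged by time reversal, such as entropy or estimation error, can therefore decide it.

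The balance between entropy and sample size is classical in estimation (Yang and Barron, 1999), and Yang (1999) transferred it to classification under an additional condition on the class. Foster and Rakhlin (2020) obtained it for contextual bandits. Their lower bound modifies the class and lets an adversary choose the contexts, so it does not apply to a given class observed in time order. Min and Russo (2023) bound Bayesian regret from above by an entropy rate. Chen et al. (2024) characterize learnability for general bandit problems, and treat convex model classes up to polynomial factors. Theorem 6 is in their spirit.

Our upper bound is a standard covering argument. What is new, to our knowledge, is the matching converse for an arbitrary class and the threshold at which it fails. We keep $M$ fixed, impose no margin condition, and make no claim of computational efficiency.

Chapter 2 gives examples and Chapter 3 collects standard tools. Chapter 4 sets out the model and proves the characterization. Chapter 5 shows that the threshold is sharp.

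## 2 Motivating Applications

### 2.1 Market Learning

A seller may believe that demand combines a trend, a seasonal pattern, and the responses to shocks of bounded total size at unknown times. Each belief defines a convex, translation-invariant class. The shocks, for instance, generate the convex hull of the translates of a response curve, and this hull need not contain the bumps used in existing lower bounds. Theorem 9 applies to any such class. It also shows that, for exponents between $1/2$ and $3/4$, the combination is no harder than its hardest component.

### 2.2 Treatment Allocation

A clinician must act before the data are complete and sees the outcome of one treatment per patient. An analyst who saw every outcome of every treatment could recommend a schedule in hindsight. Our results imply that any regret exponent between $1/2$ and $3/4$ available to the analyst is available to the clinician. Above $3/4$ this can fail.

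### 2.3 Marketing

The response to a message may depend on time and on $d-1$ customer characteristics. One flexible model is a network with a single hidden layer of threshold units and bounded total output weight. Section 4.5 shows that its minimax regret has exact order $N^{(3d+1)/(4d+2)}$.

## 3 Preliminary Work

Let $\mathcal X=[0,1]^d$. Norms and inner products are those of $L^q(\mathcal X)$. For a set $T$ of functions, $H_q(T,\varepsilon)$ is the logarithm of the largest size of a subset whose members are pairwise more than $\varepsilon$ apart in $L^q$. A largest such subset is an $\varepsilon$-net. The constants $c,C>0$ may change from line to line and may depend on $d$ and $M$.

**Lemma 1.** *(i) If $\mathbb P(E)\ge1/2$, then $\mathbb Q(E)\ge\frac14e^{-2\,\mathrm{KL}(\mathbb P\|\mathbb Q)}$.*

*(ii) Let each point $x$ of a Poisson process of intensity $N$ carry independent Bernoulli marks, with means $f_i(x)$ under $\mathbb P$ and $g_i(x)\in[1/4,3/4]$ under $\mathbb Q$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le6N\sum_i\int(f_i-g_i)^2$.*

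**Proof.** Data processing gives $\mathrm{KL}\ge\mathbb P(E)\ln(1/\mathbb Q(E))-\ln2$, which proves (i). For (ii), condition on the points and bound the divergence of each mark by $(f_i-g_i)^2/(g_i(1-g_i))$. ∎

**Lemma 2.** (Exp4; Auer et al., 2002; Lattimore and Szepesvári, 2020, Chapter 18) *Let rewards lie in $[0,1]$, and let $J$ experts each recommend a machine in every round. After any number $n$ of rounds, Exp4 with learning rate $\lambda$ has expected regret at most $\ln J/\lambda+\lambda Mn/2$ against each expert.*

Let $W$ be white noise on $\mathbb R^d$ and write $W(u)=\int_{\mathcal X}u\,dW$. The Gaussian width $w(T)$ is the supremum of $E\max_{u\in T_0}W(u)$ over finite $T_0\subset T$.

**Lemma 3.** *Let $T$ be finite and $\sigma=\max_{u\in T}\|u\|_2$.*

1. $w(T)\le\sigma\sqrt{2\ln|T|}$ *and* $\operatorname{Var}(\max_TW(u))\le\sigma^2$.
2. (Sudakov) $\varepsilon^2H_2(T,\varepsilon)\le Cw(T)^2$.
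3. (Dudley) $E\max\{W(u-v):u,v\in T,\ \|u-v\|_2\le r\}\le C\int_0^r\sqrt{H_2(T,x)}\,dx$.
4. (Nelson) *Let $\rho=1/\sqrt3$ and $W^\rho=\rho W+\sqrt{1-\rho^2}\,W'$, where $W'$ is an independent copy of $W$. For square-integrable $F$, the variable $G=E[F(W^\rho)\mid W]$ satisfies $EG^4\le(EF(W)^2)^2$.*

See Boucheron et al. (2013) for parts 1 and 2, van der Vaart and Wellner (1996, Corollary 2.2.8) for part 3, and Nelson (1973) for part 4.

## 4 The Dynamic Model

A *stability assumption* is a nonempty convex set $\mathcal F$ of measurable functions $f:\mathbb R^d\to[1/4,3/4]$ such that $f(\cdot-s)\in\mathcal F$ for all $f\in\mathcal F$ and $s\in\mathbb R^d$. The first coordinate is time and any others are covariates. We abbreviate $H_q(\mathcal F,\varepsilon)$ to $H_q(\varepsilon)$.

Arrivals form a Poisson process of intensity $N\ge1$ on $\mathcal X$ and are revealed in time order. For $d=1$ this is the arrival process of Sadler (2009, Section 4.5) with constant rate. There are $M\ge2$ machines, with unknown functions $f_1,\dots,f_M\in\mathcal F$. At an arrival $x$, machine $i$ yields an independent reward in $[0,1]$ with mean $f_i(x)$. The agent knows $\mathcal F$ and $N$, and sees $x$ before choosing.

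A *schedule* is a measurable map $\pi:\mathcal X\to\{1,\dots,M\}$. Its loss is
$$L(\pi)=\int_{\mathcal X}\Big(\max_if_i(x)-f_{\pi(x)}(x)\Big)\,dx.$$
A policy determines a random schedule, in which $\pi(x)$ is the machine it would play if an arrival occurred at $x$. By the Mecke formula for Poisson processes, its expected regret is $N\,EL(\pi)$. Let $R_N(\mathcal F)$ be the minimax regret.

A *hindsight rule* sees Bernoulli rewards from all machines at all arrivals, and then announces a schedule, possibly at random. Let $S_N(\mathcal F)$ be the minimax value of $N\,EL(\pi)$ over such rules. A hindsight rule can simulate a policy, so $S_N\le R_N$. Finally, let $E_N(\mathcal F)$ be the minimax value of $E\|\hat f-f\|_2$ for estimating one $f\in\mathcal F$ from its Bernoulli rewards at all arrivals.

We record a continuity property. Suppose rewards are Bernoulli and the means are changed by total $L^1$ distance $\zeta$. The data can be coupled to agree with probability at least $1-N\zeta$, and the loss of any schedule changes by at most $2\zeta$. So for any fixed rule or policy,
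$$EL(\pi)\text{ changes by at most }(N+2)\zeta.\tag{1}$$
In particular, the guarantee of a hindsight rule extends to the closure $\overline{\mathcal F}$ of $\mathcal F$ in $L^2(\mathcal X)$.

### 4.1 First Approach

**Covering Policy**

- Choose an $\varepsilon$-net of $\mathcal F$ in $L^1$, of size $e^{H_1(\varepsilon)}$.
- For each $M$-tuple $(g_1,\dots,g_M)$ from the net, form the expert that recommends $\arg\max_ig_i(x)$.
- Run Exp4 on these experts.

**Theorem 4.** *For every $\varepsilon>0$, $R_N(\mathcal F)\le M\big(N\varepsilon+\sqrt{2NH_1(\varepsilon)}\big)$.*

**Proof.** The expert built from the net points nearest to the $f_i$ has loss at most $\sum_i\|f_i-g_i\|_1\le M\varepsilon$. The bound of Lemma 2 is linear in the number of arrivals, whose mean is $N$. Take expectations, put $\ln J=MH_1(\varepsilon)$, and optimize $\lambda$. ∎

### 4.2 From Decisions to Entropy

For the converse we must turn good decisions into a small net. A schedule reveals only the sign of a difference of two functions. This is informative when the difference is spread out, so we begin with the sets
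$$K_4(g,r)=\{f-g:\ f\in\mathcal F,\ \|f-g\|_4\le r\}.$$
The next proof uses the change of measure behind the fractional covering bound of Chen et al. (2024), followed by the perceptron argument of Novikoff (1962). Related iterations appear in work on entropy duality (Artstein et al., 2004).

**Lemma 5.** *Let $g\in\mathcal F$, $r>0$ and $0<\eta<1$. If $S_N(\mathcal F)<\eta^3rN/32$, then*
$$H_2\big(K_4(g,r),2\eta r\big)\le C\eta^{-6}(1+Nr^2).$$

**Proof.** Fix a hindsight rule with $EL\le\eta^3r/32$ throughout $\overline{\mathcal F}$. Let $a(x)=1$ where it chooses machine 1, and $a(x)=-1$ elsewhere. Let $\mathbb Q$ be the law of $a$ when every machine has mean $g$. The set $K=\{f\in\overline{\mathcal F}:\|f-g\|_4\le r\}$ is closed and convex in $L^2$.

Take $f,h\in K$ with $\|f-h\|_2>\eta r$. Hölder's inequality $\|u\|_2^3\le\|u\|_1\|u\|_4^2$ gives $\|f-h\|_1\ge\eta^3r/4$. When the means are $(f,h,\dots,h)$, the loss is
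$$L=\tfrac12\big(\|f-h\|_1-\langle a,f-h\rangle\big).$$
Put $s=\eta^3r/8$. By Markov's inequality, $\langle a,f-h\rangle\ge s$ with probability at least $1/2$. Lemma 1 then gives
$$\mathbb Q\big(\langle a,f-h\rangle\ge s\big)\ge p_0:=\tfrac14e^{-12MNr^2}.\tag{2}$$

Let $m=\lceil r^2/s^2\rceil=\lceil64\eta^{-6}\rceil$ and draw $a_1,\dots,a_m$ independently from $\mathbb Q$. Set $h_0=g$, and let $h_{j+1}$ be the $L^2$ projection of $h_j+sa_{j+1}$ onto $K$. This random sequence does not depend on $f$.

Now fix $f\in K$. If $\langle a_{j+1},f-h_j\rangle\ge s$, then
$$\|f-h_{j+1}\|_2^2\le\|f-h_j-sa_{j+1}\|_2^2\le\|f-h_j\|_2^2-s^2.$$
By (2), this happens with conditional probability at least $p_0$ as long as $\|f-h_j\|_2>\eta r$. Since $\|f-h_0\|_2^2\le r^2$, some $h_j$ with $j\le m$ lies within $\eta r$ of $f$ with probability at least $p_0^m$.

Consider $J$ members of $K$ that are pairwise more than $2\eta r$ apart. Each $h_j$ is within $\eta r$ of at most one of them. Hence $Jp_0^m\le m+1$, and the lemma follows. ∎

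This already tells us when learning is possible at all.

**Theorem 6.** *For a stability assumption $\mathcal F$, the following are equivalent:*

1. $R_N(\mathcal F)=o(N)$;
2. $H_1(\varepsilon)<\infty$ *for every* $\varepsilon>0$;
3. $\sup_{f\in\mathcal F}\|f(\cdot+s)-f\|_1\to0$ *as* $s\to0$.

**Proof.** Theorem 4 shows that 2 implies 1. Since $K_4(g,1)=\mathcal F-g$ and $H_1\le H_2$, Lemma 5 with $r=1$ shows that 1 implies 2. By translation invariance, each of 2 and 3 holds on every bounded cube once it holds on $\mathcal X$. Their equivalence is then the Kolmogorov–Riesz criterion. ∎

### 4.3 Removing Spikes

To obtain rates we must use Lemma 5 at small radii. The obstacle is that an $L^2$ neighborhood may contain tall, narrow spikes. These contribute entropy, but they are easy to detect and cheap to ignore. The next lemma shows that convexity and invariance remove them at only a constant cost in Gaussian width. The use of translates to improve integrability goes back to Stein (1961).

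Let $\mathcal X^+=[-1,2]^d$ and
$$K_2(g,r)=\Big\{f-g:\ f\in\mathcal F,\ \int_{\mathcal X^+}(f-g)^2\le r^2\Big\}.$$

**Lemma 7.** *For all $g\in\mathcal F$ and $r>0$,*
$$w\big(K_2(g,r)\big)\le7\cdot2^d\sup_{g'\in\mathcal F}w\big(K_4(g',r)\big).$$

**Proof.** Fix $u_1,\dots,u_J\in K_2(g,r)$ and put $w_0=E\max_jW(u_j)$. For $s\in\mathbb R^d$, let $j_s$ be the first index that maximizes $\int_{\mathcal X+s}u_j(x-s)\,dW(x)$. All the $j_s$ have the same law. For an integer $n$, let $\Sigma=n^{-1}\{-n+1,\dots,n\}^d$ and define
$$U=\frac1{|\Sigma|}\sum_{s\in\Sigma}u_{j_s}(\cdot-s),\qquad g'=\frac1{|\Sigma|}\sum_{s\in\Sigma}g(\cdot-s).$$
The function $g'$ is deterministic, and both $g'$ and $g'+U$ lie in $\mathcal F$.

We first bound the second moment of $U$. The bounded function $v=Eu_{j_0}^2$ has integral at most $r^2$ over $\mathcal X^+$. By Jensen's inequality, $EU(x)^2\le|\Sigma|^{-1}\sum_sv(x-s)$. Translation is continuous in $L^2$, so as $n\to\infty$ this Riemann sum converges in $L^2(\mathcal X)$ to
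$$2^{-d}\int_{[-1,1]^d}v(x-s)\,ds\le r^2/2.$$
We may therefore fix $n$ so large that
$$\int_{\mathcal X}\big(EU(x)^2\big)^2dx\le r^4.\tag{3}$$

Next we compute the correlation of $U$ with the noise. For a cell $I$ of the grid $n^{-1}\mathbb Z^d$, put
$$\nu(I)=\sum_jE\Big[\mathbf 1\{j_0=j\}\int_Iu_j\,dW\Big].$$
By independence, $\nu(I)=0$ for cells outside $\mathcal X$. The values on the cells inside $\mathcal X$ sum to $w_0$. By stationarity of $W$,
$$EW\big(u_{j_s}(\cdot-s)\big)=\sum_{I\subset\mathcal X-s}\nu(I).$$
Each cell of $\mathcal X$ lies in $\mathcal X-s$ for exactly $n^d$ of the $(2n)^d$ shifts. Hence $EW(U)=2^{-d}w_0$.

Finally we smooth the dependence on the noise. Let $U^\rho$ be $U$ computed from $W^\rho$, and let $V=E[U^\rho\mid W]$. This replaces each $u_{j_s}$ by a convex combination of the $u_j$, so $g'+V\in\mathcal F$. Since $W-\rho W^\rho$ is centered and independent of $W^\rho$,
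$$EW(V)=EW(U^\rho)=\rho\,2^{-d}w_0.$$
Nelson's inequality at each $x$, together with (3), gives $E\|V\|_4^4\le r^4$. Put $\Lambda=\max(1,\|V\|_4/r)$. Then $E\Lambda^2\le2$, and $V/\Lambda\in K_4(g',r)$ by convexity.

Let $T$ be the intersection of $K_4(g',r)$ with the span of the finitely many functions $u_j(\cdot-s)$. Put $Z=\sup_TW(u)$ and $\sigma=\sup_T\|u\|_2$. Since $0\in T$, we have $Z\ge0$ and $EZ\ge\sigma/\sqrt{2\pi}$. Part 1 of Lemma 3, applied to finite subsets, gives $EZ^2\le(1+2\pi)(EZ)^2$. By Cauchy–Schwarz,
$$\rho\,2^{-d}w_0\le E[\Lambda Z]\le\sqrt{2(1+2\pi)}\;w\big(K_4(g',r)\big).$$
As $\sqrt{6(1+2\pi)}<7$, the lemma follows. ∎

### 4.4 Optimal Regret

Together, the two lemmas show that small regret improves any existing entropy bound.

**Proposition 8.** *Let $0<p<2$ and $\xi>0$. There are constants $c_1,C_1>0$, depending only on $p,\xi,d,M$, with the following property. If $H_2(x)\le Ax^{-p}$ for all $x>0$, and $S_N(\mathcal F)<c_1N\varepsilon$, then*
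$$H_2(\varepsilon)\le\xi A\varepsilon^{-p}+C_1(1+N\varepsilon^2).$$

**Proof.** Let $\delta,\eta\in(0,1)$ be chosen below. Put $r=\varepsilon/\delta$ and $c_1=\eta^3/(32\delta)$, so that Lemma 5 applies.

Take an $L^2$ net of radius $r/4^d$ on each of the $3^d$ unit cubes in $\mathcal X^+$. These nets split $\mathcal F$ into at most $\exp(3^dH_2(r/4^d))$ pieces. Each piece has diameter at most $2\cdot3^{d/2}r/4^d\le r$ in $L^2(\mathcal X^+)$, so it lies in some $g+K_2(g,r)$. Sudakov's inequality and Lemma 7 give
$$H_2(\varepsilon)\le3^dH_2(r/4^d)+C\varepsilon^{-2}\sup_{g'\in\mathcal F}w\big(K_4(g',r)\big)^2.$$

In any finite subset of $K_4(g',r)$, choose a maximal $2\eta r$-separated set. Lemma 5 bounds its size, and Dudley's inequality controls the remainders. Thus
$$w\big(K_4(g',r)\big)\le Cr\eta^{-3}\sqrt{1+Nr^2}+C\int_0^{2\eta r}\sqrt{Ax^{-p}}\,dx.$$
The integral converges because $p<2$. Substituting,
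$$H_2(\varepsilon)\le\Big[3^d(4^d\delta)^p+C_p\,\delta^{p-2}\eta^{2-p}\Big]A\varepsilon^{-p}+C\delta^{-4}\eta^{-6}(1+N\varepsilon^2).$$
Choose $\delta$, and then $\eta$, so that each term in the bracket is at most $\xi/2$. ∎

**Theorem 9.** *Let $\mathcal F$ be a stability assumption, let $0<p<2$, and put $\gamma=(p+1)/(p+2)$. The following are equivalent:*

- (a) $R_N(\mathcal F)=O(N^\gamma)$;
- (b) $S_N(\mathcal F)=O(N^\gamma)$;
- (c) $H_1(\varepsilon)=O(\varepsilon^{-p})$;
- (d) $H_2(\varepsilon)=O(\varepsilon^{-p})$;
- (e) $E_N(\mathcal F)=O(N^{\gamma-1})$.

**Proof.** Since $H_1\le H_2$, (d) implies (c). Theorem 4 with $\varepsilon=N^{-1/(p+2)}$ shows that (c) implies (a). Since $S_N\le R_N$, (a) implies (b).

Assume (b). Take $c_1,C_1$ from Proposition 8 with $\xi=1/2$, and choose $B\ge c_1$ with $S_N(\mathcal F)\le BN^\gamma$ for all $N\ge1$. To obtain an initial entropy bound, we mollify. For a smooth, compactly supported probability density $\varphi$, let $\mathcal F^\varphi=\{f*\varphi:f\in\mathcal F\}$. This is again a stability assumption. Each $f*\varphi$ is an $L^2(\mathcal X)$ limit of convex combinations of translates of $f$, so $S_N(\mathcal F^\varphi)\le S_N(\mathcal F)$ by (1).

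The derivatives of each order are bounded uniformly over $\mathcal F^\varphi$. By the entropy bounds of Kolmogorov and Tikhomirov (1961),
$$A:=\sup_{\varepsilon>0}\varepsilon^pH_2(\mathcal F^\varphi,\varepsilon)<\infty.$$
Only $\varepsilon\le1$ contributes to the supremum. For such $\varepsilon$, take $N=(2B/(c_1\varepsilon))^{p+2}$. Then $S_N(\mathcal F^\varphi)\le c_1N\varepsilon/2$, and Proposition 8 yields
$$\varepsilon^pH_2(\mathcal F^\varphi,\varepsilon)\le A/2+C_1\big(1+(2B/c_1)^{p+2}\big).$$
Taking the supremum bounds $A$ by a constant that does not depend on $\varphi$. Any finite $\varepsilon$-separated subset of $\mathcal F$ stays $\varepsilon$-separated after convolution with a sufficiently concentrated $\varphi$. This proves (d).

It remains to include (e). Given $n$ arrivals, least squares over an $L^2$ net has mean squared error at most $C\big(\varepsilon^2+(1+H_2(\varepsilon))/(n+1)\big)$ (Györfi et al., 2002, Theorem 7.1). Since $E[1/(n+1)]\le1/N$, (d) implies (e). Choosing the machine with the largest estimate gives $S_N\le MNE_N$, so (e) implies (b). ∎

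**Theorem 10.** *Let $\mathcal F$ be a stability assumption.*

1. *If $H_q(\varepsilon)\asymp\varepsilon^{-p}$ as $\varepsilon\to0$, with $0<p<2$ and $q=1$ or $q=2$, then $R_N(\mathcal F)\asymp S_N(\mathcal F)\asymp N^{(p+1)/(p+2)}$.*
2. *If $p=\limsup_{\varepsilon\to0}\ln H_1(\varepsilon)/\ln(1/\varepsilon)$ lies in $(0,2]$, then $\limsup_{N\to\infty}\ln R_N(\mathcal F)/\ln N=(p+1)/(p+2)$.*

**Proof.** Theorem 4 gives both upper bounds.

For part 1, Theorem 9 and $H_1\le H_2$ provide $A_0,A>0$ such that $H_2(\varepsilon)\le A\varepsilon^{-p}$ for all $\varepsilon$, and $H_2(\varepsilon)\ge A_0\varepsilon^{-p}$ for small $\varepsilon$. Apply Proposition 8 with $\xi=A_0/(2A)$ and $\varepsilon=\kappa N^{-1/(p+2)}$. If $S_N<c_1N\varepsilon$, then
$$\tfrac12A_0\varepsilon^{-p}\le C_1\big(1+\kappa^{p+2}\varepsilon^{-p}\big).$$
For a small fixed $\kappa$ this fails for all large $N$. Hence $S_N\ge c_1\kappa N^{(p+1)/(p+2)}$.

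For part 2, a smaller exponent would give condition (a) of Theorem 9 for some $p'\in(0,p)$. Condition (c) would then contradict the definition of $p$. ∎

### 4.5 Consequences

**Classical assumptions.** Hölder balls have $p=d/\beta$, and variation budgets in one dimension have $p=1$. For $p<2$, Theorem 10 recovers the rates quoted in Chapter 1, in our model and without logarithms.

Rougher Hölder balls need only Lemma 5, because their $H_2$ and $H_4$ both have order $\varepsilon^{-p}$. Covering by $L^4$ balls gives $H_2(2\eta r)\le H_4(r)+C\eta^{-6}(1+Nr^2)$ whenever $S_N<\eta^3rN/32$. For a small fixed $\eta$, the argument for part 1 then applies.

**Superposition.** Suppose that $\mathcal F$ and $\mathcal G$ each permit regret $O(N^\gamma)$, where $1/2<\gamma<3/4$. Both then satisfy (c). Averaging their nets shows that $\frac12(\mathcal F+\mathcal G)$ satisfies (c), so it permits the same regret.

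**Threshold networks.** For $d\ge2$, let $\mathcal F=\frac12+\frac14\operatorname{conv}\{\pm\mathbf 1_H:H\text{ a half-space}\}$. Siegel and Xu (2024) prove that the best $L^2$ covering of this convex hull by $2^n$ balls has radius of order $n^{-1/2-1/(2d)}$. By affine invariance, the order is the same on a ball and on a cube. Thus $p=2d/(d+1)<2$, and
$$R_N(\mathcal F)\asymp N^{(3d+1)/(4d+2)}.$$

## 5 The Direction of Time

The condition $p<2$ entered only through Dudley's integral. We now show that it cannot be relaxed to any larger threshold. For $d=1$, write $\check{\mathcal F}=\{f(1-\cdot):f\in\mathcal F\}$. The classes $\mathcal F$ and $\check{\mathcal F}$ have the same $H_1$, $H_2$, $S_N$ and $E_N$.

**Theorem 11.** *Let $d=1$, $M=2$ and $3/4<\gamma<1$. There are a stability assumption $\mathcal F$ and a number $\gamma'>\gamma$ such that*
$$R_N(\mathcal F)=O(N^\gamma),\qquad\limsup_{N\to\infty}R_N(\check{\mathcal F})/N^{\gamma'}>0.$$

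So $\check{\mathcal F}$ satisfies (b) but not (a). By Theorem 4 neither class satisfies (c), although $\mathcal F$ satisfies (a).

In our example a loud but sparse *signal* is followed by a faint but dense *echo*. The signal carries the information and the echo carries the reward. Going forward, the agent can read the signal in time to act. Going backward, it arrives too late. The proof occupies the rest of the chapter, and its constants may depend on $\gamma$.

### 5.1 Construction

Write $\gamma=(p+1)/(p+2)$ with $p>2$. Choose $b$ with $p/(p-1)<b<2$. Then choose $\nu>0$ so small that, with $\kappa=\nu(p-2)/2$,
$$1+3\nu<\min(b,p/2),\qquad p+\kappa<b(p-1),\qquad6\nu+\kappa<2-b.\tag{4}$$
For a sufficiently small $\varepsilon$ such that $\varepsilon^{-\nu}$ is an integer, put
$$\theta=\varepsilon^\nu,\quad q=\varepsilon^b,\quad\ell=\varepsilon^{p/2},\quad n=\lceil\exp(\ell\varepsilon^{-p-\kappa})\rceil,\quad h=\ell/n,\quad\tau=n^{-1/3}.$$
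Then $q\le\varepsilon\theta$, $\ell/\theta\le\varepsilon\theta$ and $\varepsilon=o(\theta)$. Also, $\tau$ is smaller than any fixed power of $\varepsilon$.

Choose $s_i\in\{0,\pm1\}$ and $e_i\in\{\pm1\}$ for $0\le i<n$, extended by zero, such that for all $j\ne0$ and all $k$ the quantities
$$\sum_is_i^2-qn,\quad\sum_is_i,\quad\sum_{i\le k}e_i,\quad\sum_is_is_{i+j},\quad\sum_ie_ie_{i+j},\quad\sum_is_ie_{i+k}\tag{5}$$
have absolute value at most $\tau n$. To see that such sequences exist, take independent symmetric entries with $P(s_i\ne0)=q$. By the bounded differences inequality, each of the $O(n)$ conditions fails with probability at most $2e^{-cn^{1/3}}$.

Let $\chi$ be the symmetric tent function of height 1 on $[0,h]$, and define
$$\phi=\sum_is_i\,\chi(\cdot-ih),\qquad\psi=\varepsilon\sum_ie_i\,\chi(\cdot-2\ell-ih).$$
Let $\mathcal G_\varepsilon$ consist of the functions $\sigma+\omega$ with signal $\sigma=\phi*\mu$ and echo $\omega=\psi*\mu$. Here $\mu$ ranges over signed measures with $|\mu|([x,x+\ell])\le1$ for all $x$. This class is convex, symmetric and translation invariant.

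With $g=\chi*\mu$, we have $\sigma(t)=\sum_is_ig(t-ih)$ and $\omega(t)=\varepsilon\sum_ie_ig(t-2\ell-ih)$. Moreover,
$$\sum_{i=0}^{n-1}|g(t-ih)|\le1,\qquad\sum_{i=0}^{n-1}|g'(t-ih)|\le2/h\ \text{ a.e.}\tag{6}$$
Thus $|\sigma|\le1$ and $|\omega|\le\varepsilon$, with Lipschitz constants $2/h$ and $2\varepsilon/h$. By (5), on any interval of length $\ell$ the average of $|\sigma|$ is at most $2q$ and the average of $\omega$ is $O(\varepsilon\tau)$. Every member of $\mathcal G_\varepsilon$ has $L^1$ norm at most $2\varepsilon$.

**Lemma 12.** *For $\delta\le\varepsilon\theta$, the class $\mathcal G_\varepsilon$ is covered by at most $\exp(2\delta^{-p})$ balls of radius $6\delta$ in $L^1$.*

**Proof.** We use Maurey's sampling argument (Pisier, 1981). Only the part of $\mu$ on $[-3\ell,1]$ matters, and its mass is at most $2/\ell$. So the echo is a mixture of functions $\pm(2/\ell)\psi(\cdot-y)$. Their squared norms are at most $4v/\ell$, where $v=\varepsilon^2$. The same holds for the signal, with $\phi$ and $v=q$.

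Sampling independently from the mixture shows that some average of $\lceil4v/(\ell\delta^2)\rceil$ such functions is within $\delta$ of it in $L^2$. Rounding each $y$ to a grid of mesh $\delta h\ell/4$ costs at most another $\delta$. The logarithm of the number of rounded averages is at most
$$Cv\,\varepsilon^{-p-\kappa}\delta^{-2}\ln(1/\delta).$$
For echoes this is at most $\delta^{-p}$ when $\delta\le\varepsilon\theta$, because $\nu(p-2)>\kappa$. For signals it is at most $\delta^{-p}$ when $\delta\le q$, by (4). When $\delta>q$, every signal is within $4\delta$ of zero in $L^1$. ∎

Now take admissible $\varepsilon_1>\varepsilon_2>\cdots$ with $\varepsilon_{m+1}\le\varepsilon_m^{4(p+2)}$ and $\theta_{m+1}\le h_m$. Define the stability assumption
$$\mathcal F=\tfrac12+\tfrac18\operatorname{conv}\bigcup_m\mathcal G_{\varepsilon_m}.$$
Fix a level $m$. Each member of $\mathcal F$, and each difference of two members, is a sum of three parts:

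- a coarse part, bounded by 1 and Lipschitz with constant $1/\theta_m$;
- a member of $\mathcal G_{\varepsilon_m}$;
- a fine part, with $L^1$ norm at most $2\varepsilon_{m+1}$.

### 5.2 Forward in Time

For large $N$, put $\delta=N^{-1/(p+2)}$, so that $N\delta=N^\gamma$. Choose $m$ with $\varepsilon_{m+1}<\delta\le\varepsilon_m$, and drop the subscript $m$.

Suppose first that $\delta\le\varepsilon\theta$. The coarse parts have a $\delta$-net of log-size at most $C/(\theta\delta)\le\delta^{-p}$. With Lemma 12 this gives $H_1(C\delta)\le3\delta^{-p}$, and Theorem 4 gives $R_N\le CN\delta$.

In the remaining case, $\varepsilon^{-p-2}\le N\le\varepsilon^{-2(p+2)}$, and it suffices to attain regret $CN\varepsilon\theta$. The agent may round rewards at random to $\{0,1\}$, so we treat them as Bernoulli. The fine parts have norm at most $2N^{-2}$. By (1), deleting them changes the regret by $O(1)$. We may therefore assume that
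$$\Delta:=f_1-f_2=u+\sigma+\omega,$$
where $u$ is coarse and $\sigma+\omega\in\mathcal G_\varepsilon$.

To *probe* is to choose a machine by a fair coin and record twice its reward, with a minus sign for machine 2. A record at time $t$ has mean $\Delta(t)$. Let $B_k=[k\ell,(k+1)\ell)$.

**Forecasting Policy**

- Independently label each arrival type A with probability $\varepsilon\theta$, type B with probability $\theta$, and ordinary otherwise.
- Probe at every type A arrival. Let $D_k$ be the sum of the type A records in $B_{k-1}$, divided by $N\varepsilon\theta\ell$, with $D_0=0$.
- Probe at the type B arrivals in $B_k$ if $|D_k|\le9\varepsilon$.
- For $x\in\theta h\mathbb Z$, let $Z(x)$ be the sum of the type B records in $[x,x+\theta h)$. Set
$$\hat g(x)=\frac1{N\theta^2q\ell}\sum_is_iZ(x+ih),\qquad\tilde g=\operatorname{sign}(\hat g)\,(|\hat g|-\theta^2)_+.$$
- For $t\in[x,x+\theta h)$, let $\hat\omega(t)$ be $\varepsilon\sum_ie_i\tilde g(x-2\ell-ih)$, clipped to $[-\varepsilon,\varepsilon]$. This uses only records from $[t-3\ell,t-\ell]$.
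- At an arrival $t\in B_k$ with no probe, play machine 1 if and only if $D_k+\hat\omega(t)\ge0$.

The first four blocks cost at most $4N\ell\le4N\varepsilon\theta$. Fix $k\ge4$ and let $u_0=u(k\ell)$. On $B_{k-4}\cup\dots\cup B_k$ we have $|u-u_0|\le4\varepsilon\theta$. Each $D_j$ has variance at most $4/(N\varepsilon\theta\ell)$, which is at most $4(\varepsilon\theta)^2$ by (4). The bounds on the block averages of $\sigma$ and $\omega$ then give
$$E|D_j-u_0|\le C\varepsilon\theta\qquad(k-3\le j\le k).\tag{7}$$

Next we analyze the ideal forecast $\hat\omega^*$, computed as though every type B arrival had been probed. Let a bar denote the average over $[x,x+\theta h)$. For the points $x$ used in block $k$, (5) and (6) give
$$E\hat g(x)=\frac1{qn}\sum_is_i\bar\Delta(x+ih)=\bar g(x)+O(\tau/q+\varepsilon\theta).$$
The error term is at most $\theta^2/2$. The sum defining $\hat g(x)$ is compound Poisson. Its terms are bounded by 2, and their expected number is at most $2N\theta^2q\ell$. By Bernstein's inequality, $\hat g(x)$ deviates from its mean by more than $\theta^2/2$ with probability at most $2\exp(-c\theta^6Nq\ell)$.

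By (4), $\theta^6Nq\ell/\ln n\to\infty$ as $\varepsilon\to0$. A union bound over at most $3n/\theta$ points shows that, with probability at least $1-\theta$, we have $|\hat g-\bar g|\le\theta^2$ at all of them. On this event $z=\tilde g-\bar g$ satisfies $|z|\le\min(2\theta^2,|\bar g|)$.

Consider a progression $x_0+jh$, $0\le j<n$, of grid points in $B_k$. Its forecasts involve $2n-1$ values of $z$. By (6), these values satisfy $\sum|z|\le2$ and $\sum z^2\le4\theta^2$. Set the other values to zero and extend the sum over $j$ to all integers. Then (5) gives
$$\sum_j\Big(\sum_ie_i\,z\big(x_0-2\ell+(j-i)h\big)\Big)^2\le n\sum z^2+\tau n\Big(\sum|z|\Big)^2\le Cn\theta^2.$$
Now average over the progressions. The echo varies by at most $2\varepsilon\theta$ on a grid cell, clipping cannot increase the error, and the error is always at most $2\varepsilon$. Therefore
$$\frac1\ell\,E\int_{B_k}|\hat\omega^*-\omega|\le C\varepsilon\theta.\tag{8}$$

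Let $X(t)=|D_k-u(t)|+|\sigma(t)|$. By (7), its expected average over $B_k$ is at most $C\varepsilon\theta$. Per arrival, type A probes cost at most $\varepsilon\theta$, and type B probes cost at most $\theta(10\varepsilon+X)$. At any other arrival, a wrong choice costs
$$|\Delta|\le|\Delta-D_k-\hat\omega|\le X+|\hat\omega-\omega|.\tag{9}$$

If $|u_0|\le8\varepsilon$, then (7) and Markov's inequality show that $\hat\omega=\hat\omega^*$ on $B_k$, except with probability $C\theta$. By (8), the expected average of (9) is at most $C\varepsilon\theta$.

If $|u_0|>8\varepsilon$, then $|\Delta|\ge6\varepsilon-X$. A wrong choice requires $|\Delta|\le X+2\varepsilon$ by (9). Hence it requires $X\ge2\varepsilon$, and it costs at most $2X$.

In both cases the block costs at most $CN\ell\varepsilon\theta$. Summing over the blocks proves $R_N(\mathcal F)=O(N^\gamma)$.

### 5.3 Backward in Time

Take $\varepsilon=\varepsilon_m$ and $N=\varepsilon^{-p-2-\kappa}$. The reversed waveform $\Psi(t)=(\phi+\psi)(3\ell-t)$ has its echo on $[0,\ell]$ and its signal on $[2\ell,3\ell]$. Let the $U_k$ be independent and uniform on $\{0,\dots,n-1\}$, and put
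$$f_1(t)=\tfrac12+\tfrac18\sum_{0\le k<\lfloor1/(4\ell)\rfloor}\Psi(t-4k\ell-U_kh),\qquad f_2=\tfrac12.$$
Both functions belong to $\check{\mathcal F}$. Fix $k$, condition on the other shifts, and write $U=U_k$. On $I=[4k\ell,4k\ell+2\ell]$, the gap $f_1-f_2$ is a single echo $v_U$. By (5),
$$\int|v_U|=\frac{\varepsilon\ell}{16},\qquad\int v_U^2=\frac{\varepsilon^2\ell}{192},\qquad\Big|\int v_Uv_{U'}\Big|\le\frac{\tau\varepsilon^2\ell}{192}\quad(U\ne U').$$

Encode a policy's schedule on $I$ by $a:I\to\{\pm1\}$, as in Lemma 5. Say that $a$ *catches* $U$ if $\int av_U\ge\varepsilon\ell/32$. If $a$ catches $J$ values, then Cauchy–Schwarz, applied to the sum of their echoes, gives
$$\Big(\frac{J\varepsilon\ell}{32}\Big)^2\le2\ell\,(J+\tau J^2)\,\frac{\varepsilon^2\ell}{192}.$$
Hence $J\le11$.

The schedule on $I$ depends only on the data up to the end of $I$. Compare the true joint law of $U$ and these data with the law in which the echo $v_U$ is deleted. Under the second law, $a$ is independent of $U$ and catches it with probability at most $11/n$. By Lemma 1(ii), the divergence between the two laws is at most $N\varepsilon^2\ell/32\le(\ln n)/32$.

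If the true probability of a catch were at least $1/2$, Lemma 1(i) would give $11/n\ge\frac14n^{-1/16}$, which is false. So with probability at least $1/2$ there is no catch, and the loss on $I$ is at least $\varepsilon\ell/64$. Summing over $k$,
$$R_N(\check{\mathcal F})\ge cN\varepsilon=cN^{\gamma'},\qquad\gamma'=\frac{p+1+\kappa}{p+2+\kappa}>\gamma.$$
This holds at every level $m$, which completes the proof of Theorem 11. ∎
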